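# A Sharp Detection Threshold for Mismatch String Kernels under Random Substitutions and Indels

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,m)$-mismatch kernel compares two sequences through the Hamming distances between their $k$-mers. In experiments, allowing many mismatches improves the recognition of remote homologs. We determine how much can be gained in a standard probabilistic model. Two uniformly random sequences of length $n$ over a fixed alphabet are either independent, or share a region of $n^a$ aligned letters, $0<a<1$, corrupted by independent substitutions and independent gaps. We find a sharp threshold $a^*$. If $a>a^*$, a mismatch kernel with $k=O(\log n)$ separates the two cases with vanishing error. If $a<a^*$, the ROC curve of every unnormalized kernel that weights pairs of $k$-mers by their Hamming distance tends to the diagonal, for any weights and any single $k\le n^{o(1)}$. In the linear-gap model,
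$$a^*=\min\Big\{1,\ \frac{2(1-r^2)}{1-r^2+2\theta r^2}\Big\},$$
where $r$ is the fraction of alignment columns without a gap and $\theta$ is the $\chi^2$-information of an aligned pair of letters. Kernels with $m=o(k)$ cannot improve on the threshold of exact matching. Whenever $a^*<1$, constant $k$ and $m$ detect a region of linear length with any fixed error probability, and hence in linear time.

## 1 Introduction

String kernels make it possible to apply support vector machines to sequences of varying length. The spectrum kernel [13] counts the $k$-mers that two sequences share. The mismatch kernel [14] also credits $k$-mers that have a common neighbor within Hamming distance $m$. Its main application is the detection of remote homology, where most letters of two related sequences differ.

Kuksa et al. [12] write the mismatch kernel as $\sum_d\mathcal I_dM_d$. Here $M_d$ counts the pairs of $k$-mers at distance $d$, and $\mathcal I_d$ is the intersection size of two mismatch neighborhoods at that distance. Farhan et al. [7] give a closed form for $\mathcal I_d$ and estimate $M_d$ by sampling, in order to reach large $k$ and $m$. Their reason for wanting these parameters is empirical: accuracy improves. This leaves two questions. Which homologies become detectable when $m$ is large? Could a different weighting of the same counts $M_d$ do better?

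We answer both questions, up to the boundary case, for uniformly random sequences with independent substitutions and gaps. The test compares one unnormalized kernel value with a threshold, and the homologous region has length $n^a$ with $0<a<1$. For every gap law with finite mean there is an explicit exponent $a^*$. Above it, some mismatch kernel has vanishing error. Below it, every weighting of the $M_d$ is asymptotically no better than guessing, for any one $k\le n^{o(1)}$ (Theorem 3.2). Thus the mismatch kernel has the best exponent in a class that also contains the gapped $k$-mer and wildcard kernels. If $m=o(k)$, it cannot improve on the exponent $a_0$ of exact matching.

For the linear-gap model we evaluate both exponents in closed form (Theorem 3.9). They can be far apart. With 20 letters, 25% identity and gaps in one tenth of the columns, exact matching needs a region of length about $n^{0.99}$, while mismatch kernels need about $n^{0.24}$. In that model a different test detects regions of length $\ln^4n$ (Proposition 3.12), so the polynomial barrier belongs to these kernels and not to the data. Finally, whenever $a^*<1$, regions of linear length are detected with any fixed error by constant $k$ and $m$ (Theorem 3.11).

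The main difficulty is the lower bound. The weights may have either sign and arbitrary magnitudes, and the variance of the kernel may come from events that almost never occur. A comparison of means and variances therefore says nothing about the error of a test. We instead couple the two hypotheses and prove an anti-concentration bound that is uniform in the weights.

## 2 Related Work

Besides the spectrum and mismatch kernels, the wildcard kernel [15] and the gapped $k$-mer kernel [8] weight pairs of $k$-mers by Hamming distance. Noé and Martin [19] study the choice of spaced seeds for such kernels through a coverage criterion.

The null distribution of word-match counts is studied by Lippert et al. [16] for exact matches and by Burden et al. [3] for matches with mismatches. The closest work on power is that of Reinert et al. [21] and Wan et al. [22], who treat exact-word statistics when motifs are shared or segments are transferred. Morgenstern et al. [18] analyze common substrings with mismatches in a model without indels. To our knowledge, no earlier work gives a detection threshold for mismatch kernels under indels, or a lower bound for all weightings.

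The best ungapped match between independent sequences is described by Arratia and Waterman [1] and Karlin and Altschul [11]. Our upper bound for short regions uses the same first-moment reasoning under the null. Hwa and Lässig [10] relate gapped alignment to the localization of a polymer and predict a transition in its accuracy by physical arguments. Our generating function is that of the homogeneous pinning model [9]. The closed form resembles the detection boundary for sparse mixtures with inflated variance [4], where the observations are independent.

We use Bonami's inequalities [2, 20] and the anti-concentration theorem of Meka, Nguyen and Vu [17]. Isolating coefficients by mixed differences follows the decoupling idea of Costello, Tao and Vu [5].

## 3 Detection Threshold of Distance Kernels

We first formulate the problem and state the main theorem. We then prove it and evaluate the threshold.

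**Distance kernels:** Let $\Sigma=\mathbb Z_s$ with $s\ge2$ fixed, and put $q=s-1$. For $X,Y\in\Sigma^n$, let $X_i$ and $Y_j$ be the $k$-mers, or *windows*, starting at $i$ and $j$. Let $M_d$ be the number of pairs $(i,j)$ with Hamming distance $d(X_i,Y_j)=d$. A *distance kernel* is
$$K_w=\sum_{d=0}^k w(d)M_d$$
for any real weights $w$. The $(k,m)$-mismatch kernel has $w(d)=\mathcal I_d$, the number of $k$-mers within distance $m$ of both of two $k$-mers at distance $d$. This weight is positive exactly when $d\le2m$.

The distance between independent uniform $k$-mers has law $P(d)=\binom kd q^ds^{-k}$. It is unimodal, with mode $d_0=\lfloor(k+1)q/s\rfloor\ge k/2$.

**Homology model:** Under $\Pr_0$, the sequences are independent and uniform. Under $\Pr_1$, we first draw an *alignment*, a list of $\ell$ pairs of positions. The first pair is arbitrary, with both positions at most $n/2$. The increments between consecutive pairs are independent, with a fixed law on $\{1,2,\dots\}^2$ of finite mean. Pairs outside $[n]^2$ are discarded. Then $X$ is uniform. At each aligned pair, independently, $Y$ copies the letter of $X$ with a fixed probability $\rho\in(0,1]$. All other letters of $Y$ are fresh and uniform.

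The increment law can describe affine gaps. The *linear-gap model* is the simplest pair hidden Markov model [6]. Each alignment column is independently an aligned pair with probability $r\in(0,1)$, a letter of $X$ alone with probability $(1-r)/2$, or a letter of $Y$ alone with probability $(1-r)/2$.

**Problem 3.1.** A sequence of kernels *detects* the homology if $\Pr_0[K_w>\tau]+\Pr_1[K_w\le\tau]\to0$ for some thresholds $\tau=\tau(n)$. It is *blind* if
$$\sup_\tau\big|\Pr\nolimits_1[K_w>\tau]-\Pr\nolimits_0[K_w>\tau]\big|\to0 .$$
Determine the lengths $\ell$ that can be detected. The kernel may depend on $n$ and on the model parameters.

**The exponents:** Let $u_g$ be the probability that $(g,g)$ is a partial sum of the increments, and let $G(z)=\sum_{g\ge1}u_gz^g$. Let $\xi$ equal $q$ with probability $1/s$ and $-1$ otherwise, so that $E\xi=0$ and $E\xi^2=q$. Put
$$N_p(t)=\|1+t\xi\|_p,\qquad \Gamma(p)=\sup_{0<t\le1}\ t\rho q\,G\big(1/N_p(t)\big).$$
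The function $\Gamma$ is nonincreasing. Note that $N_p(1)=s^{1-1/p}$. With $\inf\emptyset=\infty$, define
$$p^*=\inf\{p\ge2:\Gamma(p)\le1\},\qquad p_0=\inf\{p\ge2:\rho q\,G(s^{1/p-1})\le1\},$$
and set $a^*=2/p^*$ and $a_0=2/p_0$. Then $a^*\le a_0\le1$.

**Theorem 3.2.** *Let $\ell=\lceil n^a\rceil$ with $0<a<1$ fixed.*

1. *If $a>a^*$, a mismatch kernel with $k=O(\log n)$ detects the homology. If $a>a_0$, one can take $m=0$.*
2. *If $a<a^*$, every sequence of distance kernels with $k\le n^{o(1)}$ is blind.*
3. *If $a<a_0$, there is $\varepsilon>0$ such that every sequence of mismatch kernels with $m\le\varepsilon k$ and $k\le n^{o(1)}$ is blind.*

Below, "with high probability" means with probability $1-o(1)$.

### 3.1 Distances along an Alignment

The window pair $(i,j)$ *compares* positions $i+x$ and $j+x$ for $0\le x<k$. Let $L(i,j)$ be the number of compared pairs that are aligned. The *band* $\mathcal B$ is the set of window pairs with $L\ge1$. It has at most $\ell k$ elements. Put
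$$W_t(d)=(1+qt)^{k-d}(1-t)^d .$$
This is nonincreasing in $d$, and $\sum_dP(d)W_t(d)^p=N_p(t)^{pk}$.

**Lemma 3.3.** *Given the alignment, the $k$ coordinates of $X_i-Y_j$ are independent. An aligned coordinate is set to zero with probability $\rho$ and is uniform otherwise. Every other coordinate is uniform. Hence $W_t(d(X_i,Y_j))$ has conditional mean $(1+t\rho q)^{L(i,j)}$.*

*Proof.* Call an aligned pair, or an unaligned position, a column. Different columns carry independent letters. The law of a column is unchanged when a common shift is added to its letters.

Both the aligned pairs and the compared pairs are order-preserving matchings. An increasing map has no periodic points other than fixed points, so the compared pairs that are not aligned form a forest on the columns. Add an independent uniform shift to every column. The differences along the forest edges become independent and uniform, and independent of the differences within columns. ∎

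In particular, a pair outside the band has distance law $P$. Let $\mu_w=\sum_dP(d)w(d)$ and $\sigma_w^2=\sum_dP(d)w(d)^2$.

**Lemma 3.4.** *Let $k^2\le n$ and fix the alignment, which may be empty. Let $\mathcal O$ be a set of window pairs outside the band whose $Y$-windows lie in a set $J$. Then*
$$E\Big(\sum_{(i,j)\in\mathcal O}\big(w(d(X_i,Y_j))-\mu_w\big)\Big)^2=O(n|J|k^4\sigma_w^2).$$

*Proof.* Link two windows if they meet a common column. Each window is linked to at most $2k+k^2\le3k^2$ windows, itself included. Expand the square. Each term involves four windows and is at most $\sigma_w^2$ by Cauchy–Schwarz.

If one of the four is linked to none of the others, it is uniform and independent of them, and the term vanishes. Otherwise the links contain a perfect matching or a spanning star. There are $O(|J|k^2\cdot nk^2+|J|k^6)$ such terms. ∎

Let $B(d)$ be the expected number of band pairs at distance $d$ under $\Pr_1$.

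**Lemma 3.5.** *If $0<t\le1$, $N>1$ and $t\rho q\,G(1/N)\le1$, then for all $d$,*
$$B(d)\,W_t(d)\le \ell sk^2N^k. \tag{1}$$
*If $p\ge2$ and $\Gamma(p)\le1$, then $B(d)\le\ell s(k+1)^3P(d)^{1/p}$ for all $d$.*

*Proof.* Put $\lambda=t\rho q$. Charge each band pair to the first aligned pair that it compares. An aligned pair is charged at most $k$ times. Let $L'$ count the aligned pairs among the next $k-1$ positions on its diagonal. Expanding $(1+\lambda)^{L'}$ over subsets gives
$$E(1+\lambda)^{L'}\le\sum_{j<k}\ \sum_{g_1+\dots+g_j<k}\ \prod_i\lambda u_{g_i}\le N^k\sum_{j<k}\big(\lambda G(1/N)\big)^j\le kN^k .$$
Since $L\le1+L'$ and $1+\lambda\le s$, Lemma 3.3 gives (1).

Now let $\Gamma(p)\le1$ and $d<qk/s$. The law proportional to $P\cdot W_t^p$ is binomial, and its mean moves continuously from $qk/s$ to $0$ as $t$ goes from $0$ to $1$. Choose $t$ so that the mean is $d$. Then $d$ is a mode, so $N_p(t)^{pk}\le(k+1)P(d)W_t(d)^p$. Apply (1) with $N=N_p(t)$.

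If $d\ge qk/s$, Lemma 3.3 shows that every distance is stochastically at most a distance drawn from $P$. As $P$ is nonincreasing from $d$ onwards, $B(d)\le\ell k(k+1)P(d)$. ∎

### 3.2 Detection above the Threshold

A *trial* of length $k$ at an aligned pair $(x,y)$ consists of the windows $\alpha=X_{x+1}$ and $\beta=Y_{y+1}$. Let $\mathcal E$ be the event that $(x+k,y+k)$ is aligned. We analyze trials in unbounded sequences with an unending alignment, and check afterwards that those we use fit.

On $\mathcal E$, the trial lies within the next $k$ increments. So the outcomes on $\mathcal E$ of the trials at every $k$th aligned pair are independent and identically distributed.

**Lemma 3.6.** *If $0<t\le1$, $N>1$ and $t\rho q\,G(1/N)>1$, there is $c>0$ such that $E[W_t(d(\alpha,\beta));\mathcal E]\ge(Ne^c)^k$ for infinitely many $k$.*

*Proof.* Put $\lambda=t\rho q$. Expand $(1+\lambda)^L$ over subsets and keep those that contain the last position. The expectation is then at least
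$$f_k=\sum_j\ \sum_{g_1+\dots+g_j=k}\ \prod_i\lambda u_{g_i}.$$
The series $\sum_kf_kz^k=\sum_{j\ge1}(\lambda G(z))^j$ diverges at some $z<1/N$. Hence $\limsup f_k^{1/k}>N$. ∎

*Proof of Theorem 3.2(1).* Choose $p$ with $2/a<p<p^*$, and $t$ with $t\rho q\,G(1/N)>1$, where $N=N_p(t)$. By Lemma 3.6 there are a fixed length $k_1$ and a distance $d_1$ such that, for that length,
$$\pi_1=\Pr[\mathcal E,\ d(\alpha,\beta)=d_1]\quad\text{satisfies}\quad \pi_1W_t(d_1)>N^{k_1}.$$
Put $\pi_0=(N^{k_1}/W_t(d_1))^p$, so that $\pi_0<\pi_1^p\le1$. Fix $\eta>0$ with $(2+\eta)/p<a$. Let $\nu$ be the least even integer with $\pi_0^\nu\le n^{-2-\eta}$. Set $k=\nu k_1$ and $m=\nu d_1/2$.

Under $\Pr_0$, Markov's inequality for $W_t^p$ shows that a given pair of windows is within distance $2m$ with probability at most $\pi_0^\nu$. Thus the kernel is zero with probability at least $1-n^{-\eta}$.

Under $\Pr_1$, concatenate $\nu$ trials of length $k_1$. A trial of length $k$ then satisfies $\mathcal E$ and has distance $2m$ with probability at least $\pi_1^\nu=\Omega(n^{-(2+\eta)/p})$. There are $\lfloor(\ell-1)/k\rfloor$ independent trials, so one succeeds with high probability. The alignment fits with high probability because $\ell=o(n)$. The kernel is therefore positive with high probability.

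If $a>a_0$, choose $p<p_0$ and $t=1$. Then $W_1(d_1)>0$ forces $d_1=0$. ∎

### 3.3 Blindness below the Threshold

Both remaining parts of Theorem 3.2 follow from one criterion.

**Theorem 3.7.** *Let $k\le n^{o(1)}$ and $\ell=\lceil n^a\rceil$, and fix $p\ge2$ with $a<2/p$. Suppose that $B(d)\le n^{a+o(1)}P(d)^{1/p}$, uniformly over all $d$ with $w(d)\ne w(d_0)$. Then $K_w$ is blind.*

*Proof.* Fix $\eta>0$ with $4\eta<2/p-a$. Put
$$D=\{d:P(d)\ge n^{-2+\eta}\},\qquad R=\max_{d\in D}|w(d)-w(d_0)|\sqrt{P(d)} .$$
We use the following lemma, which is proved at the end of this subsection.

**Lemma 3.8.** *If $R>0$, then under $\Pr_0$ every interval of length $n^{1-\eta/2}R$ contains $K_w$ with probability $o(1)$, uniformly in $w$ and in the interval.*

Draw $(X,Y)$ from $\Pr_1$, and obtain $Y'$ by resampling the aligned letters of $Y$. Then $(X,Y')$ has law $\Pr_0$, independently of the alignment. Write $M_d'$ and $K_w'$ for its counts and its kernel value. Only the set $J$ of $Y$-windows containing an aligned position can change, and $|J|\le\ell k$.

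Fix $d$ with $w(d)\ne w(d_0)$. If $d\notin D$, a first-moment bound gives
$$\Pr[M_d\ne M_d']\le2n\ell kP(d)+B(d)\le n^{-3\eta+o(1)} .$$

If $d\in D$, apply Lemma 3.4 to the indicator of distance $d$, on the pairs outside the band with $Y$-window in $J$. Do this for both $(X,Y)$ and $(X,Y')$. The two sums have the same conditional mean. The band contributes at most $B(d)+\ell kP(d)$ in expectation. Hence
$$E|M_d-M_d'|\le n^{o(1)}\Big(n^{(1+a)/2}\sqrt{P(d)}+n^aP(d)^{1/p}\Big)\le n^{1-2\eta+o(1)}\sqrt{P(d)} .$$
The last step uses $P(d)^{1/p-1/2}\le n^{1-2/p}$.

Apply Markov's inequality and a union bound over $d$. With high probability, all the counts considered satisfy $M_d=M'_d$ outside $D$ and $|M_d-M_d'|\le n^{1-\eta}\sqrt{P(d)}$ inside $D$. Since $\sum_dM_d=\sum_dM_d'$, we may subtract $w(d_0)$ from every weight, and so
$$|K_w-K_w'|\le(k+1)\,n^{1-\eta}R .$$
If $R=0$, the two values agree. Otherwise they can lie on different sides of $\tau$ only if $K'_w$ is within $(k+1)n^{1-\eta}R$ of $\tau$. By Lemma 3.8 this has probability $o(1)$. ∎

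*Proof of Theorem 3.2(2).* Choose $p>p^*$ with $a<2/p$. Then $\Gamma(p)\le1$, and Lemma 3.5 gives the hypothesis of Theorem 3.7. ∎

*Proof of Theorem 3.2(3).* Choose $p_0<p'<p$ with $a<2/p$, and put $N=s^{1-1/p'}$. Then $t\rho q\,G(1/N)\le1$ for all $t\le1$. Since $N/s<s^{-1/p}$, we can fix $t<1$ and then $0<\varepsilon<1/4$ with
$$\frac N{1+qt}\Big(\frac{1+qt}{1-t}\Big)^{2\varepsilon}\le s^{-1/p}.$$
For $d\le2\varepsilon k$, inequality (1) gives $B(d)\le\ell sk^2s^{-k/p}\le\ell sk^2P(d)^{1/p}$. For larger $d$ we have $\mathcal I_d=0=\mathcal I_{d_0}$. So Theorem 3.7 applies. ∎

*Proof of Lemma 3.8.* For $0<d<k$ write $\nabla^2w(d)=w(d-1)-2w(d)+w(d+1)$. Put
$$R_1=|w(d_0)-w(d_0-1)|,\qquad R_2=\max_{d\in D,\ 0<d<k}|\nabla^2w(d)|\sqrt{P(d)},$$
with $R_2=0$ if $k=1$. Sum differences outwards from $d_0$. Since $P$ is unimodal, this gives $R\le kR_1+k^2R_2$.

Let $T=\lceil\ln n\rceil$ and $h=\lfloor n/(2kT)\rfloor$. In each sequence, call the first $Th$ of the positions $k,3k,5k,\dots$ *sites*, and split them into $T$ groups of size $h$. The positions within distance $k-1$ of a site form its *range*. The ranges are disjoint.

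Draw two independent uniform candidate letters at every site. Let independent uniform signs, $\epsilon_u$ in $X$ and $\epsilon'_v$ in $Y$, choose between them. This generates $\Pr_0$. A window contains at most one site. Given all letters and candidates, therefore,
$$K_w=(\text{an affine function of the signs})+\tfrac14\sum_{u,v}C_{uv}\,\epsilon_u\epsilon'_v .$$
Here $C_{uv}$ is the alternating sum, over the four choices of candidates at $u$ and $v$, of the weights of the $k^2$ window pairs containing both sites. It depends only on the two ranges.

We claim that for one group in $X$ and one in $Y$,
$$\sum_{u,v}C_{uv}^2\ge n^{2-o(1)}R^2 \tag{2}$$
with probability at least a positive constant depending only on $s$.

*Case 1: $R_1<16s^2k^4R_2$.* Then $R_2\ge n^{-o(1)}R$. Let $d$ attain $R_2$. Give two candidates also to the position $k-1$ places after each site. At these positions, use either all first or all second candidates in $X$, and likewise in $Y$. This produces four identically distributed copies of the matrix $C$.

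Call a site *good* if its candidates, and those of its later position, are both $(0,1)$. Only the window starting at the site contains both positions. So for good $u$ and $v$, the alternating sum of the four copies of $C_{uv}$ is $4\nabla^2w(e_{uv}+1)$. Here $e_{uv}$ is the distance between the $k-2$ interior letters of the two windows.

With high probability each of the two groups has at least $hs^{-4}/2$ good sites. The events $e_{uv}=d-1$ are pairwise independent, and independent of which sites are good. Each has probability
$$P(d)\cdot\frac{s^2}{q}\cdot\frac{d(k-d)}{k(k-1)}\ge\frac{P(d)}k .$$
Since $h^2P(d)/k\ge n^{\eta-o(1)}$, Chebyshev's inequality shows that with high probability $\Omega(h^2P(d)/k)$ good pairs have $e_{uv}=d-1$.

For each such pair, some copy has $|C_{uv}|\ge|\nabla^2w(d)|$. Thus with high probability some copy has $\sum C_{uv}^2=\Omega(h^2R_2^2/k)$. The copies have the same law, so (2) holds with probability at least $1/4-o(1)$.

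*Case 2: $R_1\ge16s^2k^4R_2$.* Then $R_1\ge R/(2k)$. Let $D'=\{d:P(d)\ge1/(16s^4k^3)\}$. This interval contains $d_0$, and lies in $D$ for large $n$. On $D'$ we have
$$|\nabla^2w|\le4s^2k^{3/2}R_2\le R_1/(4k^2).$$

The entry $C_{uv}$ involves $4k^2$ distances, each with law $P$. They all lie in $D'$ except with probability $s^{-4}/2$. So with probability at least $s^{-4}/2$, they all lie in $D'$ and both sites have candidates $(0,1)$. Assume this happens.

Each of the $k$ window pairs that compare $u$ with $v$ contributes $2(w(e)-w(e+1))$ for some $e,e+1\in D'$. This is within $R_1/2$ of $2(w(d_0-1)-w(d_0))$. Every other window pair contributes $0$ or $\pm\nabla^2w(e)$ for some $e\in D'$. Hence $|C_{uv}|\ge3kR_1/2-R_1/4\ge R_1$.

The expected fraction of such entries is at least $s^{-4}/2$. With probability at least $s^{-4}/4$, the fraction is therefore at least $s^{-4}/4$, and (2) follows.

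Now let $Z_g=\sum C_{uv}\epsilon_u\epsilon_v'$, summed over the $g$th groups of both sequences. A quadratic polynomial $Z$ in uniform signs satisfies $EZ^4\le81(EZ^2)^2$ [2, 20]. By (2) and the Paley–Zygmund inequality, $|Z_g|\ge n^{1-o(1)}R$ with probability bounded away from zero. The $Z_g$ are independent, so with high probability $\Omega(T)$ of them are this large.

Finally, multiply all signs of the $g$th group by a fresh sign, $\zeta_g$ in $X$ and $\zeta'_g$ in $Y$. The law of the sequences does not change. In the new signs, $K_w$ is a multilinear quadratic polynomial in which $\zeta_g\zeta_g'$ has coefficient $Z_g/4$.

We apply the following case of the theorem of Meka, Nguyen and Vu [17]. Suppose a multilinear quadratic polynomial in independent uniform signs has $H$ quadratic monomials, on disjoint pairs of variables, with coefficients of absolute value at least $1$. Then it lies in any given interval of length $1$ with probability tending to zero as $H\to\infty$, uniformly over such polynomials and intervals. Dividing $K_w$ by $n^{1-\eta/2}R$ proves the lemma. ∎

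### 3.4 Closed Form for Linear Gaps

Let $\theta=q\rho^2$. This is the $\chi^2$-divergence of an aligned pair of letters from an independent pair. Put
$$\Lambda=\frac{2\theta r^2}{1-r^2},\qquad N_0=\frac{1+r^2}2+\sqrt{\Big(\frac{1-r^2}2\Big)^2+(r\rho q)^2}.$$

**Theorem 3.9.** *In the linear-gap model,*
$$a^*=\min\Big\{1,\frac2{1+\Lambda}\Big\},\qquad a_0=\min\{1,\ 2-2\log_sN_0\}.$$

*Proof.* The partial sums of the increments have generating function
$$\frac{rxy}{1-(1-r)(x+y)/2-rxy}.$$
To extract the diagonal, put $x=\sqrt z\,e^{i\phi}$ and $y=\sqrt z\,e^{-i\phi}$, and average over $\phi$. This gives
$$G(z)=\frac{rz}{\sqrt{(1-rz)^2-(1-r)^2z}}=\frac{rz}{\sqrt{(1-z)(1-r^2z)}} .$$
For $N>1$, the condition $t\rho q\,G(1/N)\le1$ therefore reads
$$(N-1)(N-r^2)\ge(r\rho qt)^2. \tag{3}$$
At $t=1$ this says $N\ge N_0$, which gives $a_0$.

As $t\to0$ we have $N_p(t)=1+(p-1)qt^2/2+O(t^3)$. So (3) with $N=N_p(t)$ fails for small $t$ when $p-1<\Lambda$. It remains to prove it for all $t$ when $p\ge2$ and $p-1\ge\Lambda$. For this we need the next lemma, proved below.

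**Lemma 3.10.** *For $b\in[0,1]$ and $\delta\in(0,1]$, $\ \|1+b\xi\|_{1+\delta}\le1+q\delta\big(1-\sqrt{1-b^2}\big)$.*

Inequality (3) says that $N$ is at least the top eigenvalue of $\begin{pmatrix}1&r\rho qt\\ r\rho qt&r^2\end{pmatrix}$. Using the test vectors $(1,c/r)$, it is enough to show that for every $c\ge0$,
$$1+c^2+2c\rho qt\le N_p(t)\,(1+c^2/r^2).$$
The left side is $E[(1+t\xi)(1+c^2+2c\rho\xi)]$. Put $\delta=1/(p-1)$ and $b=2c/(1+c^2)$. By Hölder's inequality, the left side is at most $N_p(t)(1+c^2)\|1+\rho b\xi\|_{1+\delta}$.

By convexity,
$$1-\sqrt{1-\rho^2b^2}\le\rho^2\big(1-\sqrt{1-b^2}\big)\le\frac{2\rho^2c^2}{1+c^2}.$$
Lemma 3.10 and $\delta\le1/\Lambda$ now give
$$(1+c^2)\|1+\rho b\xi\|_{1+\delta}\le1+c^2+2\delta\theta c^2\le1+c^2/r^2 .$$
Thus $p^*=\max\{2,1+\Lambda\}$. ∎

*Proof of Lemma 3.10.* Write $b=2c/(1+c^2)$ with $c\in[0,1]$, and put $y=1-\sqrt{1-b^2}=2c^2/(1+c^2)$.

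For $s=2$ we have $1+b\xi=(1+c\xi)^2/(1+c^2)$. Bonami's two-point inequality [2, 20] states that $\|1+c\xi\|_\kappa^2\le1+(\kappa-1)c^2$ for $\kappa\ge2$. With $\kappa=2+2\delta$ it gives $\|1+b\xi\|_{1+\delta}\le1+\delta y$.

For general $s$, let $\psi(x)=(1+x)^{1+\delta}-1-(1+\delta)x$. Since $\psi''$ is nonincreasing, so is $\psi(x)/x^2$. Hence $\psi(qb)\le q^2\psi(b)$ and $\psi(b)\le\psi(-b)$. It follows that
$$E(1+b\xi)^{1+\delta}-1=\frac{\psi(qb)+q\psi(-b)}s\le q\,\frac{\psi(b)+\psi(-b)}2\le q\big((1+\delta y)^{1+\delta}-1\big),$$
where the last step is the case $s=2$. By convexity, the right side is at most $(1+q\delta y)^{1+\delta}-1$. ∎

### 3.5 Long Regions and Other Tests

The test of Section 3.2 asks only whether the kernel is positive, and its $k$ grows with $n$. For long regions, the kernel value at constant $k$ is enough. The hypothesis $\Gamma(2)>1$ below holds whenever $a^*<1$. In the linear-gap model it is equivalent to $r^2(1+2\theta)>1$.

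**Theorem 3.11.** *Suppose $\Gamma(2)>1$ and $\ell=\Omega(n)$. For every $\varepsilon>0$ there are constants $k$ and $m$ such that a threshold test on the $(k,m)$-mismatch kernel has total error at most $\varepsilon$ for all large $n$. The test takes $O(n)$ time.*

*Proof.* Fix $t$ with $t\rho q\,G(1/N)>1$, where $N=N_2(t)$. Let $k$ be one of the lengths in Lemma 3.6. For real functions $f,g$ on $\Sigma^k$, use a trial to define
$$\langle f,g\rangle=E\Big[\sum_\gamma f(\alpha-\gamma)g(\beta-\gamma);\ \mathcal E\Big].$$
By Lemma 3.3, every character of $\alpha-\beta$ has nonnegative mean given the alignment. Fourier expansion then shows that this form is symmetric and positive semidefinite.

Let $f(x)=W_{\sqrt t}(d(x,0))$. A calculation in each coordinate gives
$$\sum_\gamma f(\alpha-\gamma)f(\beta-\gamma)=s^kW_t(d(\alpha,\beta)).$$
Since $f$ is nonnegative and nonincreasing in the distance, $f=\sum_{m=0}^kc_mb_m$. Here $c_m\ge0$, and $b_m$ is the indicator of the ball of radius $m$.

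By the triangle inequality, some $m$ has $c_m^2\langle b_m,b_m\rangle\ge\langle f,f\rangle/(k+1)^2$. Let $w(d)=\mathcal I_d$ for this $m$. From $c_mb_m\le f$ we get $c_m^2w\le s^kW_t$, and so $c_m^2\sigma_w\le s^kN^k$. Lemma 3.6 yields
$$E[w(d(\alpha,\beta));\mathcal E]\ge\sigma_w\,e^{ck}/(k+1)^2. \tag{4}$$

Use the threshold $(n-k+1)^2\mu_w+nk^3\sigma_w$. By Lemma 3.4 and Chebyshev's inequality, the error under $\Pr_0$ is $O(k^{-2})$.

Under $\Pr_1$, the centered sum outside the band is at least $-nk^3\sigma_w$ except with probability $O(k^{-2})$. Centering the band costs at most $nk\sigma_w$. With high probability $\Omega(n/k)$ independent trials fit in the sequences, and those that satisfy $\mathcal E$ are band pairs. By (4) and the law of large numbers, they contribute $\Omega(n\sigma_we^{ck}/k^3)$ with high probability. The other band weights are nonnegative.

For large $k$ the kernel thus exceeds the threshold, and the total error is $O(k^{-2})+o(1)$. For constant $k$, the algorithm of [12] with the weights of [7] computes the kernel in linear time. ∎

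The last result shows that the homology missed by distance kernels can be found by other means.

**Proposition 3.12.** *In the linear-gap model with $\ell\ge\ln^4n$, some test has error tending to zero.*

*Proof.* Let $b=\lceil\ln^2n\rceil$ and $T=\lceil\ln^{3/2}n\rceil$. For each pair of starting positions, take $T$ blocks of length $b$ in each sequence, separated by spaces of length $b$. Count the indices $g$ for which both $g$th blocks have more than $b/s$ zeros. Under $\Pr_0$ the count is binomial with success probability $1/4+o(1)$.

Under $\Pr_1$, start at the first aligned pair. We have $bT=o(\ell)$ and $\sqrt{bT}=o(b)$. By Kolmogorov's maximal inequality, with high probability the cumulative count of each column type stays within $o(b)$ of its mean over all the blocks. Given such an alignment, different block pairs are independent, and each contains $(2r/(1+r)+o(1))b$ aligned pairs.

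The two zero counts of a block pair then have correlation $2r\rho/(1+r)+o(1)$. By the central limit theorem, the success probability is $1/4+c+o(1)$ for a constant $c>0$. Accept if some count exceeds $(1/4+c/2)T$. By Hoeffding's inequality, the total error is at most $n^2e^{-\Omega(T)}+o(1)$. ∎

## 4 Evaluation

Table 1 evaluates the formulas of Theorem 3.9; it is not an experiment. Identity is the probability $(1+q\rho)/s$ that two aligned letters agree. An entry of $1$ means that the kernels concerned are blind for every $a<1$.

**Table 1:** Detection exponents in the linear-gap model with $r=0.9$.

| Alphabet | Identity | $\Lambda$ | $a_0$ (for $m=o(k)$) | $a^*$ (best $m$) |
|---|---|---|---|---|
| Protein, $s=20$ | 40% | 21.99 | 0.68 | 0.09 |
| | 25% | 7.18 | 0.99 | 0.24 |
| | 20% | 4.04 | 1 | 0.40 |
| | 15% | 1.80 | 1 | 0.72 |
| | 12% | 0.88 | 1 | 1 |
| DNA, $s=4$ | 80% | 13.76 | 0.47 | 0.14 |
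| | 60% | 5.57 | 0.88 | 0.30 |
| | 50% | 2.84 | 1 | 0.52 |

***Range of detection:*** For proteins with $r=0.9$, the exponent $a_0$ is below $1$ only above about 24.8% identity. The exponent $a^*$ stays below $1$ down to about 12.5%. For DNA the corresponding values are 55.3% and 39.8%.

***Choice of parameters:*** When $a^*<a<a_0$, detection is possible but requires $m$ to be a constant fraction of $k$. The SCOP results of [7] show the same pattern. With $m=2$, the ROC score of the exact kernel falls from 88.09 at $k=8$ to 64.45 at $k=16$. The choices $(10,5)$ and $(12,8)$ both score above 91. This agreement is only qualitative, since our theorems are asymptotic and concern uniform letters.

## 5 Conclusion

For uniformly random sequences with independent substitutions and gaps, we found the exponent of the shortest homologous region that an unnormalized distance kernel with $k\le n^{o(1)}$ can detect. Mismatch kernels attain this exponent. They need $m$ proportional to $k$ wherever they improve on the exponent of exact matching, which gives a theoretical reason for the parameter range pursued in [7].

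The lower bound concerns threshold tests on one kernel with one value of $k$. It does not cover normalized kernels, combinations of several lengths, or non-uniform letter frequencies. We also leave open the case $a=a^*$, regions of linear length when $\Gamma(2)\le1$, and whether the exponent $a^*$ can be reached in near-linear time.
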